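\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}

\title{RL-STaR as a Parity Check:\\ A Short Proof of the Bootstrapping Theorem for Self-Taught Reasoner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can learn to reason by training on those of its own solutions that end in the right answer. For a Markov model of this procedure, called RL-STaR, Chang, Lee, Shih, Tseng and Wu found the exact effect of one training round and determined which pre-trained models improve. Their proof diagonalizes the transition matrices and simplifies ratios of sums of their products. We prove the same theorem, under the same hypotheses, with one line of Bayes' rule. If the $M$ states of each step are labelled modulo $M$, the errors of the steps are independent, and the answer is right exactly when they sum to zero. A sum of errors is zero if no step guesses and uniform otherwise, and this gives the update. The corollaries on policy improvement, convergence and incorrect trajectories follow in a few lines each. We also show that the accompanying convergence-speed theorem is false as printed, and give a short proof of a corrected statement.
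\end{abstract}

\section{Introduction}

Large language models (LLMs) solve harder problems when they write out a chain of thought (CoT) \citep{wei2022}. Worked solutions are costly to collect, so the self-taught reasoner (STaR) of \citet{zelikman2022} lets the model write its own, keeps those with a correct final answer, and trains on them. Nothing checks the intermediate steps, and a solution whose mistakes cancel is kept along with the sound ones. It is therefore not clear that the individual steps should get better. \citet{chang2024} settled this question for a Markov model with symmetric noise. Their main theorem gives an exact recursion for the accuracy of each step, and shows that training makes progress if and only if at most one step starts at chance level. Their proof, the only one we know, is a matrix computation. Here we replace it with a short probabilistic argument that explains each factor in the recursion. Sec.~\ref{sec:related} discusses earlier work and the sources of our tools.

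\subsection{Our Contributions}
We work in the model of \citet{chang2024} and answer three questions.
\begin{enumerate}
\item \textbf{The Update Rule: \emph{Where does the recursion come from?}}
A wrong step passes the filter only if the other steps cancel its error. This takes another random guess, which then succeeds with probability $1/M$. Dividing by the probability of passing the filter gives the recursion.

\item \textbf{Conditions on the Pre-trained Model: \emph{Why is one step at chance level tolerated, but not two?}}
The recursion comes out in factored form, which shows that a step improves exactly when all the \emph{other} steps are better than chance. This one criterion gives the three cases of the main theorem (Theorem~\ref{thm:main}).

\item \textbf{Convergence: \emph{How many iterations make every step accurate?}}
The iteration count stated by \citet{chang2024} controls the average step, but a four-step example shows that it need not control every step. We prove both the average guarantee and a corrected guarantee for every step (Theorem~\ref{thm:speed}). Their main theorem and its three corollaries are unaffected.
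\end{enumerate}
The entire proof of the main theorem is Appendix~\ref{app:main}. None of our proofs relies on a cited result.

\section{Related Works}\label{sec:related}

\subsection{Theories of Self-Taught Reasoning}
The closest work is \citet{chang2024}. The model, Theorem~\ref{thm:main} and the three corollaries below are theirs. So is the factored identity \eqref{eq:factor}, which they reach at the end of their computation. Our proof of Theorem~\ref{thm:speed} keeps their division into a geometric and a quadratic phase, and their change of variable for the second phase. What we add is the direct derivation of the update, shorter estimates for the two phases, and the correction.

\subsection{Theories of Success Conditioning}
\citet{russo2026} shows that imitating successful trajectories in a Markov decision process solves a trust-region problem and cannot lower the success probability. \citet{brun2026} prove that, for a broad class of such processes, the iterated update converges to the best value attainable with the initially supported actions. In both works the policy sees the whole state. In RL-STaR the reward depends on the question, which the policy no longer sees after the first step, so these results do not apply. Indeed, in case (c) of Theorem~\ref{thm:main} a policy with full support stays at chance level forever.

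\subsection{Parity Checks and Symmetric Channels}
Both of our tools are classical. \citet{gallager1962} computes the posterior law of a binary digit given that parity checks on independent digits hold. For $M=2$, our Eq.~\eqref{eq:bayes} is this posterior for a single check. Viewing a symmetric channel as one that either copies its input or resamples it uniformly is standard in broadcasting on trees \citep{evans2000}, and is a form of the random-cluster representation of the Potts model \citep{fortuin1972}. In that language, the retained trajectories form a Potts model on a cycle. The probability of retention is its normalized partition function, for which see \citet[Example~2.2 and Theorem~2.3]{sokal2005}.

\section{Theoretical Framework}

\subsection{Problem Formulation}
A CoT trajectory $(S_0,S_1,\dots,S_N)$ starts at a question $S_0$ and reaches an answer $S_N$ in $N\ge2$ steps. Each $S_n$ takes one of $M\ge2$ values $s_{n,1},\dots,s_{n,M}$. The ground-truth trajectories are $(s_{0,m},s_{1,m},\dots,s_{N,m})$ for $1\le m\le M$. After $t$ rounds of training, the LLM is a family $P_t=(P_{t,n})_{n=1}^N$ of transition matrices, and it draws $S_n$ from $P_{t,n}(\cdot\mid S_{n-1})$. The pre-trained model is $P_0$.

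Given a set $\mathcal D$ of question--answer pairs, iteration $t\ge1$ of RL-STaR has three stages.
\begin{enumerate}[itemsep=1pt]
\item Draw questions uniformly from $\mathcal D$ and run $P_{t-1}$ on them.
\item Collect in $\mathcal D_t$ the trajectories whose answer is correct.
\item Fit $P_t$ to $\mathcal D_t$.
\end{enumerate}
The return $J(P_t)$ is the probability that $P_t$ answers a uniformly drawn question correctly.

\subsection{Settings of Our Theoretical Analysis}
We name the state $s_{n,m}$ by the residue of $m$ modulo $M$. This is only a choice of labels and assumes no arithmetic structure in the task. With these labels, step $n$ is correct when $S_n=S_{n-1}$, and the answer is correct when $S_N=S_0$. As in the proofs of \citet{chang2024}, we identify $\mathcal D_t$ with the law of a trajectory conditioned on a correct answer, so there is no sampling error.

\section{Theoretical Results}

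\subsection{Notations}
\begin{itemize}[itemsep=1pt]
\item $[N]=\{1,\dots,N\}$, and $\Z_M$ is the set of residues modulo $M$.
\item $I_M$ is the identity matrix, and $\|\cdot\|_\infty$ is the largest absolute row sum.
\item $\lceil x\rceil_+$ is the least nonnegative integer that is at least $x$.
\end{itemize}

\subsection{The Family $P_n[\delta]$ and Standing Assumptions}
The following definition and assumptions are those of \citet{chang2024}, written in our labels.

\begin{definition}[$\delta$-accurate transition]\label{def:family}
For $0\le\delta<1$, the transition $P_n[\delta]$ copies the current label with probability $\delta$. Otherwise it \emph{guesses}, that is, it draws the next label uniformly from all $M$ labels. Thus $P_n[\delta]$ is the stochastic matrix whose off-diagonal entries all equal $(1-\delta)/M$.
\end{definition}

\begin{assumption}[Training set]\label{ass:data}
$\mathcal D$ consists of the $M$ pairs $(s_{0,m},s_{N,m})$. In particular, $S_0$ is uniform on $\Z_M$.
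\end{assumption}

\begin{assumption}[Exact fitting]\label{ass:fit}
For all $n\in[N]$ and $i,j\in\Z_M$,
\[
P_{t,n}(j\mid i)=\Pr(S_n=j\mid S_{n-1}=i,\ S_N=S_0),
\]
where the trajectory is generated by $P_{t-1}$.
\end{assumption}

\subsection{A Toy Example}
Let $M=N=2$, and suppose the two steps have parameters $\delta_1$ and $\delta_2$. A wrong step flips a bit, so a trajectory is kept when both steps are right or both are wrong. The two flips are independent of each other and of the label at any one position. After filtering, the odds that either step is wrong are therefore the product of the two original odds. Both steps get the same new parameter $\delta'$, where
\[
\frac{1-\delta'}{1+\delta'}=\frac{1-\delta_1}{1+\delta_1}\cdot\frac{1-\delta_2}{1+\delta_2},
\qquad\text{that is,}\qquad
\delta'=\frac{\delta_1+\delta_2}{1+\delta_1\delta_2}.
\]
The filter acts as a parity check on the flips. In general it is a single check modulo $M$.

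\subsection{Main Theorem}

\begin{theorem}[\textbf{Sufficient Conditions of Pre-trained Models}; \citealp{chang2024}, Theorem~4.9]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:fit} hold, and let $P_{0,n}=P_n[\delta_{0,n}]$ with $0\le\delta_{0,n}<1$ for each $n\in[N]$. Then for all $t\ge1$ and $n\in[N]$ we have $P_{t,n}=P_n[\delta_{t,n}]$, where $0\le\delta_{t,n}<1$ and
\begin{equation}\label{eq:recursion}
\delta_{t,n}=\frac{(M-2)\prod_{k=1}^N\delta_{t-1,k}+\prod_{k\ne n}\delta_{t-1,k}+\delta_{t-1,n}}{1+(M-1)\prod_{k=1}^N\delta_{t-1,k}}.
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*)]
\item If no $\delta_{0,n}$ is zero, then $\delta_{t-1,n}<\delta_{t,n}<1$ for all $t\ge1$ and $n\in[N]$.
\item If $\delta_{0,n}=0$ for exactly one $n$, then $\delta_{1,n}=\prod_{k\ne n}\delta_{0,k}>0$, and $\delta_{1,k}=\delta_{0,k}>0$ for $k\ne n$. After that, $\delta_{t-1,k}<\delta_{t,k}<1$ for all $t\ge2$ and $k\in[N]$.
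\item If at least two of the $\delta_{0,n}$ are zero, then $\delta_{t,n}=\delta_{t-1,n}$ for all $t\ge1$ and $n\in[N]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To state the speed of convergence, put
\[
p_t=\prod_{n=1}^N\delta_{t,n},\qquad
\theta_t=\sum_{n=1}^N(1-\delta_{t,n}),\qquad
\gamma_t=\frac{1-p_t}{1+(M-1)p_t}.
\]
Under $P_t$, the probability that no step guesses is $p_t$, and the expected number of guesses is $\theta_t$.

\begin{theorem}[\textbf{Convergence Speed of $\delta_{t,n}$}]\label{thm:speed}
Assume case (a) or (b) of Theorem~\ref{thm:main}, and let $t_0=0$ or $t_0=1$ respectively. Put $\gamma=\gamma_{t_0}\in(0,1)$. For $0<\eta<\frac{M}{M+1}$, let $T(\eta)=t_0+t_1+t_2$, where
\[
t_1=\left\lceil\frac{\log\frac{M+1}{M\gamma}+\log\theta_0}{\log(1/\gamma)}\right\rceil_+,
\qquad
t_2=\left\lceil\log_2\left(\frac{\log M+\log\frac{1-\eta}{\eta}}{\log\frac{M+1-M\gamma}{\gamma}}\right)\right\rceil_+.
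\]
Then $\theta_t\le\eta$ for all $t\ge T(\eta)$. In particular, $\delta_{t,n}>1-\eta$ for all such $t$ and every $n\in[N]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

Taking $\eta=N\varepsilon$ gives $\frac1N\sum_n\delta_{t,n}\ge1-\varepsilon$ for $t\ge T(N\varepsilon)$. This is the conclusion reached in the proof of Theorem~4.10 of \citet{chang2024}. The statement of that theorem claims more: that $\delta_{t,n}>1-\varepsilon$ for \emph{every} $n$ once $t\ge T(N\varepsilon)$. Appendix~\ref{app:counter} gives a counterexample. By Theorem~\ref{thm:speed}, the claim holds with $T(\varepsilon)$ in place of $T(N\varepsilon)$.

The next three statements recover Corollaries~4.11--4.13 of \citet{chang2024}. Each assumes case (a) or (b) of Theorem~\ref{thm:main}.

\begin{corollary}[\textbf{Policy Improvement}]\label{cor:improve}
$J(P_{t+1})\ge J(P_t)$ for all $t\ge0$, with strict inequality for $t\ge t_0$.
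\end{corollary}

\begin{corollary}[\textbf{Convergence to the Optimal Policy}]\label{cor:optimal}
For every $n\in[N]$, $\|P_{t,n}-I_M\|_\infty\to0$ as $t\to\infty$.
\end{corollary}

\begin{corollary}[\textbf{Diminishing of Incorrect Reasoning Trajectories}]\label{cor:incorrect}
The probability that a trajectory generated in iteration $t$ contains an incorrect step tends to $0$ as $t\to\infty$. The same holds for a trajectory drawn from $\mathcal D_t$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor} for all three.
\end{proof}

\subsection{Comparison with the Original Proof}
\citet[Proposition~A.1]{chang2024} work with states. They write the new transition as a ratio of two sums over the question, each involving the matrix products before and after the given step. They then diagonalize the matrices, evaluate the off-diagonal entries to see that they agree, simplify the diagonal entry, and convert it back to an off-diagonal entry to obtain \eqref{eq:factor}.

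Working with errors removes these stages. The errors are independent of the question, so there is no sum over questions. The other steps matter only through their total error, so there is no split into earlier and later steps. The law of that total is read off from whether any step guessed, so no matrices are multiplied or diagonalized. Finally, the probability of a wrong transition is already a product, so the diagonal entry is never computed.

For the speed of convergence, the bound $\prod_{k\ne n}\delta_{t,k}\ge p_t$ replaces the Cauchy--Schwarz argument in their Proposition~A.2.

\section{Limitations and Possible Extensions}
We inherit the idealizations of the model: Markov transitions, exact fitting, uniform noise and the same number of states at every step. Uniformity of the noise is used only in the last equality of \eqref{eq:bayes}. If the errors are independent with arbitrary positive laws $\mu_1,\dots,\mu_N$ on $\Z_M$, the earlier equalities show that the new law at step $n$ is proportional to $\mu_n(x)\nu_n(-x)$, where $\nu_n$ is the convolution of the other laws. The argument does not cover errors whose law depends on the current state.

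\section{Conclusion}
In the RL-STaR model, filtering on the final answer is one parity check on independent errors. Conditioning on this check gives the exact training update, and the conditions for improvement can be read from its factors.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Suppose inductively that $P_{t-1,k}=P_k[\delta_k]$ with $0\le\delta_k<1$ for all $k$. Fix $n$, and put $q=\prod_{k\ne n}\delta_k$ and $p=\delta_nq$. Let $X_k=S_k-S_{k-1}\in\Z_M$ be the \emph{error} of step $k$. Whatever the past, $X_k$ is zero if the step copies and uniform if it guesses. Hence $S_0,X_1,\dots,X_N$ are independent. The trajectory is kept on the event $C=\{X_1+\dots+X_N=0\}$.

A sum of independent residues is uniform as soon as one of them is. So a sum of errors is zero if none of its steps guesses, and uniform otherwise. For the same reason, $S_{n-1}=S_0+X_1+\dots+X_{n-1}$ is uniform given all the errors, and is thus independent of them. For every $i$ and every $x\ne0$, Assumption~\ref{ass:fit} now gives
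\begin{equation}\label{eq:bayes}
P_{t,n}(i+x\mid i)=\Pr(X_n=x\mid C)
=\frac{\Pr(X_n=x)\,\Pr\bigl(\sum_{k\ne n}X_k=-x\bigr)}{\Pr(C)}
=\frac{\frac{1-\delta_n}{M}\cdot\frac{1-q}{M}}{p+\frac{1-p}{M}}.
\end{equation}
All off-diagonal entries are equal, so $P_{t,n}=P_n[\delta_{t,n}]$ with
\begin{equation}\label{eq:factor}
1-\delta_{t,n}=(1-\delta_n)\,\frac{1-q}{1+(M-1)p}.
\end{equation}
Since $(1-\delta_n)(1-q)=1-\delta_n-q+p$, this is \eqref{eq:recursion}.

As $N\ge2$, we have $q<1$. The fraction in \eqref{eq:factor} therefore lies in $(0,1]$, and it equals $1$ exactly when $q=0$. Thus $\delta_n\le\delta_{t,n}<1$, which closes the induction, and \emph{a parameter increases exactly when all the others are positive}. If none is zero, all increase at every iteration, which is (a). If only $\delta_n$ is zero, the others stay fixed while \eqref{eq:factor} raises it to $q>0$, and then (a) applies; this is (b). If two are zero, none ever moves, which is (c).
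\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}
\begin{proof}
Using $q\ge p$ in \eqref{eq:factor} and summing over $n$ gives $\theta_{t+1}\le\gamma_t\theta_t\le\theta_t$. Since $p_t$ is nondecreasing, $\gamma_t\le\gamma$ for $t\ge t_0$. By the choice of $t_1$,
\[
\theta_{t_0+t_1}\le\gamma^{t_1}\theta_0\le\frac{M\gamma}{M+1}<1.
\]
For $t\ge t_0+t_1$ put $u_t=\frac{\theta_t}{M(1-\theta_t)}$, so that $u_{t_0+t_1}\le\frac{\gamma}{M+1-M\gamma}<1$. The union bound $1-p_t\le\theta_t$ gives $\gamma_t\le\frac{1-p_t}{Mp_t}\le u_t$. Hence $u_{t+1}\le\gamma_tu_t\le u_t^2$, and by the choice of $t_2$,
\[
u_{T(\eta)}\le\left(\frac{\gamma}{M+1-M\gamma}\right)^{2^{t_2}}\le\frac{\eta}{M(1-\eta)}.
\]
Thus $\theta_t\le\theta_{T(\eta)}\le\eta$ for $t\ge T(\eta)$. Finally, $1-\delta_{t,n}<\theta_t$, because $\theta_t$ is a sum of $N\ge2$ positive terms.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:improve}--\ref{cor:incorrect}}\label{app:cor}
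\begin{proof}
The return is the probability of $C$, so $J(P_t)=p_t+(1-p_t)/M$, as in \eqref{eq:bayes}. This is strictly increasing in $p_t$. By Theorem~\ref{thm:main}, $p_{t+1}\ge p_t$, with strict inequality for $t\ge t_0$. This proves Corollary~\ref{cor:improve}.

By Theorem~\ref{thm:speed}, $\theta_t\to0$. Hence $\|P_{t,n}-I_M\|_\infty=\frac{2(M-1)}{M}(1-\delta_{t,n})\to0$, which is Corollary~\ref{cor:optimal}.

A trajectory with an incorrect step contains a guess. Under $P_{t-1}$ a guess occurs with probability $1-p_{t-1}$, and given $C$ it occurs with probability
\[
\frac{(1-p_{t-1})/M}{p_{t-1}+(1-p_{t-1})/M}=\gamma_{t-1}.
\]
Since $\gamma_{t-1}\le1-p_{t-1}\le\theta_{t-1}\to0$, Corollary~\ref{cor:incorrect} follows.
\end{proof}

\subsection{A Counterexample to the Printed Convergence Speed}\label{app:counter}
Take $M=2$, $N=4$, initial parameters $(0.7,\,0.7,\,0.99,\,0.99)$, and $\varepsilon=\frac1{16}<\frac{M}{N(M+1)}$. This is case (a), so $t_0=0$, and
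\[
\theta_0=0.62,\qquad p_0=0.480249,\qquad \gamma=\frac{0.519751}{1.480249}<\frac38.
\]
Since $\frac{2\gamma}{3}<\theta_0<\frac23$, we have $t_1=1$. For $\eta=N\varepsilon=\frac14$ we have
\[
\frac{M(1-\eta)}{\eta}=6<\frac3\gamma-2=\frac{M+1-M\gamma}{\gamma},
\]
so $t_2=0$ and $T(N\varepsilon)=1$. Theorem~4.10 of \citet{chang2024} would then give $\delta_{1,1}>1-\varepsilon=0.9375$. However, \eqref{eq:recursion} gives
\[
\delta_{1,1}=\frac{0.7\cdot0.99^2+0.7}{1+p_0}=\frac{1.38607}{1.480249}<0.937.
\]

\end{document}
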